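# Lower Bounds for Predicting the Memory Demand of BDD Conjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDD package Adiar bounds the memory demand of an operation by the product of the maximum levelised cuts of its inputs. For a conjunction of two BDDs with cuts of size $C$, it predicts $C^2$ arcs, even when the true demand is far smaller.

We prove unconditional worst-case lower bounds on the cost of improving this prediction. They hold for every predictor that saves even one arc on all inputs whose demand is at most $M$. First, for $M\ge C^\varepsilon$, it must read $\Omega(N\log C)$ bits about BDDs with up to $N$ nodes, whatever has been precomputed for each BDD. Second, suppose it sweeps level by level through BDDs of size polynomial in $C$. One sweep with $O(M\log C)$ bits of memory suffices. If its memory $S$ is smaller by a sufficiently large constant factor, a deterministic predictor needs more than $C^{2-\varepsilon}/S$ sweeps. For $C^\varepsilon\le M\le C^{2-\varepsilon}$, a randomised one still needs polynomially many.

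We also show that the published bound for the union of ZDDs is too small. For 1-level cuts, the factor it misses is asymptotically exactly 2.

## 1 Introduction

Binary Decision Diagrams (BDDs) [4] are a standard representation of Boolean functions in verification. Their use is often limited by memory. Adiar [13], which builds on work of Arge [1], therefore keeps BDDs on disk and processes them one level at a time, with all pending work in priority queues. A queue in internal memory is much cheaper to set up than one in external memory, but it can only be chosen if it is known to be large enough.

Sølvsten and van de Pol [11] observed that these queues hold levelised cuts of the diagram under construction, and that such a cut is at most the product of the inputs' cuts. By storing a few numbers with each BDD, Adiar can thus choose its queues in constant time. This reduced its running time on moderate-sized benchmarks by 86% on average, and later versions of Adiar still rely on it [12].

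The product is attained on some inputs, so the cuts alone cannot give a better bound. On other inputs it is far too large, and one may hope to recognise those. One could store more with each BDD, such as a profile of all its cuts, a sketch, or a small relaxed diagram. One could also inspect the two inputs together in a few sweeps that use much less memory than the operation itself. We show that, in the worst case, neither approach improves the prediction at all.

### 1.1 Contributions

Consider two BDDs with at most $N$ nodes whose cuts, without arcs to $\bot$, have size $C$. The sharpest bound in [11] for their conjunction is $C^2$. An *$M$-predictor* must give a sound bound, and must answer less than $C^2$ whenever the true demand is at most $M$. Any sound estimate within a factor below $C^2/M$ meets this requirement. Let $\varepsilon>0$ be fixed.

In Section 3.1, we construct pairs of reduced BDDs whose demand is either at most $M$ or exactly $C^2$. In Section 3.2, we deduce that for $M\ge C^\varepsilon$ and $N$ at least a constant multiple of $C$, an $M$-predictor must read $\Omega(N\log C)$ stored bits. For $N$ polynomial in $C$, this is a constant fraction of the size of the BDDs themselves.

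Our main result, in Section 3.3, concerns predictors that make $p$ sweeps with $S$ bits of memory. For $N\ge C^5$ and $M\ge32$, every deterministic $M$-predictor satisfies

$$S>\delta M\log C\qquad\text{or}\qquad p\,S>C^{2-\varepsilon},$$

where $\delta>0$ depends only on $\varepsilon$. For polynomial $N$, the first alternative is tight: one can run Apply until its queue exceeds $M$ arcs. A direct reduction from two-party communication only gives $pS=\Omega(M\log C)$, which would allow a constant factor of memory to be traded for a constant number of sweeps. Our bound excludes this. For $M=C$, a large enough constant-factor saving raises the number of sweeps from 1 to almost $C$. Section 3.4 gives a polynomial lower bound on the number of sweeps for randomised predictors that may err.

Finally, Section 4 gives a counterexample to the bound for Zero-suppressed Decision Diagrams (ZDDs) in [11, Section 3.3], and a corrected bound on 1-level cuts with an optimal leading constant.

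## 2 Preliminaries

Logarithms are binary and $[W]=\{0,\dots,W-1\}$. Throughout Sections 2 and 3, $C$ is a power of two that is sufficiently large in terms of $\varepsilon$.

### 2.1 Levelised Cuts and the Demand of Apply

We use the notation of [11]. All diagrams share one variable order. The *level* of a node is the position of its variable, the terminals $\bot,\top$ lie below all levels, and one extra arc enters the root.

A *1-level cut* separates the levels up to some $j$ from those after $j$. In a *2-level cut*, each node on the *free* level $j+1$ may be put on either side. For $B\subseteq\{\bot,\top\}$, the number $C^B_{i:f}$ is the size of the largest $i$-level cut of $f$, counting arcs that end in an internal node or in $B$. Without a superscript, all arcs count.

To compute $f\wedge g$, Apply builds the *product*. Its nodes are the pairs of nodes that are reachable from the pair of roots. A pair containing $\bot$ is the terminal $\bot$, and $(\top,\top)$ is the terminal $\top$. The *demand* $D(f,g)$ is the maximum 2-level cut of the product without arcs to terminals. By [11, Section 3.2],

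$$D(f,g)\le C^{\{\top\}}_{2:f}\,C^{\emptyset}_{2:g}+C^{\emptyset}_{2:f}\,C^{\{\top\}}_{2:g}-C^{\emptyset}_{2:f}\,C^{\emptyset}_{2:g}.\tag{1}$$

Let $\mathcal B(C,N)$ be the class of reduced BDDs $f$ with at most $N$ nodes and at most $N$ variables such that $C^B_{i:f}=C$ for all $i\in\{1,2\}$ and $B\subseteq\{\top\}$. On this class, (1) reads $D(f,g)\le C^2$.

### 2.2 Predictors

**Definition 1.** Let $M<C^2$. An *$M$-predictor* maps $f,g\in\mathcal B(C,N)$ to a number $\hat D\ge D(f,g)$ such that $\hat D<C^2$ whenever $D(f,g)\le M$. A *randomised* $M$-predictor meets these conditions with probability at least $2/3$ on each input.

A predictor may depend arbitrarily on $C$, $N$, $M$ and the number of variables. Random bits are free and need not be stored.

**Definition 2.** A *sweep* visits all levels in order, top-down or bottom-up, in a direction fixed in advance. On each level, a *sweeping* predictor sees all nodes of $f$ and $g$ on that level and may compute without limit. It may also leave notes of any size, which it can read when it visits that level again. It has *memory* $S\ge1$ if it carries only $S$ bits from one visit to the next.

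**Proposition 3.** *There is a deterministic $M$-predictor that reads $O(N\log N)$ bits, makes one sweep, and has memory $O(M\log N)$.*

*Proof.* Run Apply top-down without output, carrying the targets of the pending arcs. The largest 2-level cut with a given free level can be computed on that level. If one of these cuts exceeds $M$, discard the arcs and answer $C^2$. Otherwise answer $M$. ∎

### 2.3 Communication and Information

In *set disjointness*, two parties hold one $r$-bit string each and must decide whether the strings have a 1 in a common position. This takes $\Omega(r)$ bits of communication, even with public coins and error $1/3$ [6].

The Hellinger distance is the metric $h$ given by $h^2(P,Q)=\frac12\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. Its square is jointly convex, it does not grow under a common random map, and the total variation distance is at most $\sqrt2\,h$. From $P\le2Q+2(\sqrt P-\sqrt Q)^2$ we get

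$$\mathbb E_P\,\psi\le2\,\mathbb E_Q\,\psi+4c\,h^2(P,Q)\qquad\text{if }0\le\psi\le c.\tag{2}$$

We also use two facts from [3].

- If $X$ is a uniform bit and $\Pi$ has law $P_X$, then $I(X;\Pi)\ge h^2(P_0,P_1)$.
- If $\Pi_{ab}$ is the law of the transcript of a private-coin protocol on inputs $a$ and $b$, then $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.

## 3 The Cost of a Better Prediction

### 3.1 Hiding a Program in the Product

We describe our hard inputs in a small intermediate language.

**Definition 4.** A *program* of width $W$ is a sequence of *steps*. A step is a list of *letters*, and a letter is a pair $(\varphi,\gamma)$ of partial maps from $[W]$ to $[W]$. Let $T_0=\{(0,0)\}$. Let $T_t$ consist of all defined pairs $(\varphi(u),\gamma(v))$ with $(u,v)\in T_{t-1}$ and $(\varphi,\gamma)$ in step $t$. The elements of $T_t$ are the *tokens* after step $t$. The *load* is $\max_t|T_t|$. The program *accepts* if $(0,0)$ is a token after the last step.

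The translation into BDDs needs some care. Reduction merges nodes according to what lies below them, so an upper level of a reduced BDD could reveal the contents of lower levels to a sweeping predictor. Part (c) below prevents this.

**Lemma 5.** *Fix $2\le W\le C/16$ and the number $s_t$ of letters in each step. Every such program can be translated into $f,g\in\mathcal B(C,N)$ with*

$$N=O\Big(C+W\log^2W+W\sum_t(s_t+\log W)\Big)$$

*such that the following hold.*

*(a) If the program accepts, then $D(f,g)=C^2$. Otherwise, $D(f,g)$ is at most 16 times the load.*

*(b) The BDD $f$ depends only on the maps $\varphi$, and $g$ only on the maps $\gamma$.*

*(c) The levels split into a fixed first block, one block per step, and a fixed last block. The nodes stored in the block of a step depend only on that step.*

*Proof.* An *idle* step has the single letter $(\mathrm{id},\mathrm{id})$. Put $\lceil\log W\rceil$ idle steps before the program and one after it. Define two kinds of maps on $[W]$.

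- The *doubling* maps are $q\mapsto2q\bmod W$ and $q\mapsto(2q+1)\bmod W$.
- For $0\le i\le\lfloor\log W\rfloor$, the $i$th *test* map sends $q$ to 0 if bit $i$ of $q+1$ is set, and is undefined otherwise.

For each such map $\chi$, add the letters $(\chi,\emptyset)$ and $(\emptyset,\chi)$ to every step, where $\emptyset$ is nowhere defined. List the test letters both at the start and at the end of each step. The new letters create no tokens.

A choice among $s$ letters is encoded by $s$ bits, exactly one of which is set. Each bit is encoded by two variables, as $01$ or $10$. We call these variables the *head*. Let $F$ hold if the head is a valid encoding and the chosen maps $\varphi$, applied in order, take 0 to 0. Define $G$ likewise with the maps $\gamma$. Append a *tail* of four groups $y,z,y',z'$, in this order, with $\log C$ variables each. Let $f$ and $g$ be the reduced BDDs of

$$F\wedge(y=y')\qquad\text{and}\qquad G\wedge(z=z').$$

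This gives (b). Neither function is false, since the 0th test map fixes 0.

*The cuts of the inputs.* To evaluate $F$, it suffices to remember a state in $[W]$, whether the current step has chosen its letter, and the value of the first variable of a half-read bit. So each head level of $f$ has at most $4W$ nodes. Because of the two-variable encoding, every subfunction in the head other than $\bot$ depends on the next variable. Each arc from the head thus ends in $\bot$ or on the next non-empty level. Hence a cut whose free level is at or above the root of the tail has at most $16W\le C$ arcs that do not end in $\bot$.

In the tail, $f$ is a complete binary tree on $y$ with $C$ outgoing arcs. Each node on $y'$ has exactly one arc that does not end in $\bot$. The largest 1-level and 2-level cuts there have size $C$, with or without the arcs to $\top$. The same holds for $g$. Counting levels gives the bound on $N$, so $f,g\in\mathcal B(C,N)$.

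*Part (a).* Let $\lambda$ be the load. On a common partial assignment that neither has rejected, the two evaluations agree on whether the letter of the current step has been chosen and on the half-read bit. Their pair of states is a token before or after that step. So the product has at most $4\lambda$ nodes on each head level. If the program rejects, the product has no other nodes, and $D(f,g)\le16\lambda$.

If the program accepts, the product reaches the pair of tail roots. The $C^2$ values of $(y,z)$ then lead to distinct nodes on the first level of $y'$. Already the 1-level cut above them has $C^2$ arcs, and (1) gives $D(f,g)=C^2$.

*Part (c).* Consider a boundary just before or after an original step. By the doubling maps, the evaluation of $F$ can reach every state there. Every state has a defined test map, and any two states are separated by one. So the $W$ states are $W$ distinct nodes of $f$, whatever the program is. A node inside the step is determined by the function it induces from the step's remaining variables to $[W]\cup\{\bot\}$. Hence the block depends only on the step, if boundary nodes are numbered by their states.

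The same holds if each level is numbered in the lexicographic order of the nodes' children. The order of two boundary nodes is then decided by the first or the last letter on which they differ, and both are test letters. The argument for $g$ is symmetric. ∎

### 3.2 Predictions from Stored Information

A *storage scheme* assigns a bit string of any length to each BDD. The string is computed from that BDD alone, with unlimited resources and possibly with shared random bits. It may include the BDD itself. In this section, the predictor accesses $f$ and $g$ only by adaptively reading bits of their strings.

**Theorem 6.** *There is a constant $c$ such that the following holds for $0<\varepsilon<1$, $M\ge C^\varepsilon$ and $N\ge cC$. Under every storage scheme, every randomised $M$-predictor reads $\Omega(\varepsilon N\log C)$ bits in the worst case.*

*Proof.* Let $V$ be the largest power of two with $16(V+2)^2\le C^\varepsilon$, and let $W=V+2$. Every program of width $W$ has load at most $W^2\le M/16$. Call state 0 *waiting*, call another state *found*, and identify the rest with $\{0,1\}^{\log V}$.

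Given two tables $a,a':[V]\times\{0,1\}^{\log V}\to\{0,1\}^{\log V}$, a *round* consists of three steps.

1. For each string $v$, there is a letter both of whose maps send *waiting* to $v$.
2. For each $r\in[V]$, there is a letter with $\varphi(v)=a(r,v)$ and $\gamma(v)=a'(r,v)$ for all strings $v$.
3. For each $i<\log V$, there is a letter both of whose maps send all strings with bit $i$ set to *found*.

Each step has one more letter, whose maps fix *waiting* and *found*. All maps are undefined elsewhere. The program consists of $k$ rounds, each with its own tables, and a last step that sends *found* to 0 in both coordinates. It accepts exactly if the two tables of some round have a 1 in a common position.

In Lemma 5, a round costs $O(V^2)$ nodes, and everything else costs $O(C)$. For $c$ large enough, we may therefore take $k=\Omega(N/V^2)$. The program then encodes set disjointness on $kV^2\log V=\Omega(\varepsilon N\log C)$ bits.

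By Lemma 5(b), one party can compute the string stored for $f$ and the other the string stored for $g$. They simulate the predictor with one bit of communication for each bit it reads. By Lemma 5(a), they solve set disjointness by checking whether $\hat D<C^2$. ∎

By Proposition 3, this is tight for fixed $\varepsilon$ and $N$ polynomial in $C$.

### 3.3 Predictions from Deterministic Sweeps

From now on, $W=C/16$. A letter whose two maps are each defined at one point is a single edge between elements of $[W]^2$. A step can thus be given by a list of edges, which we pad with empty letters to length $W^2$.

A *chase* has a set $X$ of *pointers*, a set $J$ of *slots*, and a word length $\ell$, where $|X|\,|J|\,2^\ell\le W^2$. It also has a function $\mathrm{next}:X\times J\to X$ and a *conflict* relation on $\{0,1\}^\ell$. We embed each of $X$ and $X\times J\times\{0,1\}^\ell$ in $[W]^2$, with a start pointer at $(0,0)$. A *stage* has two tables $A,A':X\times J\to\{0,1\}^\ell$ and two steps.

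- The *writer* has the edges $x\to(x,i,A(x,i))$.
- The *reader* has the edges $(x,i,a)\to\mathrm{next}(x,i)$ for all $a$ that conflict with $A'(x,i)$.

A chase consists of $k$ stages, each with its own tables, and a last step that sends every pointer to $(0,0)$. If at most one pointer is a token after each stage, the load is at most $|J|$. Lemma 5 gives BDDs with $O(kC^3)$ nodes and variables, which will be less than $C^5$.

Fix a deterministic sweeping predictor. The $S$ bits that it carries out of a block are that block's *message*, and the list of all messages is the *transcript*. Each writer and each reader sends one message per sweep. By Lemma 5(c), this message is a function of its own table and the earlier transcript. All other messages, and the answer, are functions of the earlier transcript alone.

A table is *consistent* with a transcript if its step would send the recorded message after each prefix at which it is due to speak. By induction, an input produces a transcript exactly if all of its tables are consistent with it.

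We let the predictor advance by one stage per sweep. The difficulty is that it works on all stages in every sweep. By the time it reaches a stage, it may have exchanged far more bits there than are needed to follow one pointer. We therefore steer the pointer away from this earlier work.

**Theorem 7.** *For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for $M\ge32$ and $N\ge C^5$. Every deterministic $M$-predictor with $p$ sweeps and memory $S$ satisfies $S>\delta M\log C$ or $pS>C^{2-\varepsilon}$.*

*Proof.* Suppose $S\le\delta M\log C$ and $pS\le C^{2-\varepsilon}$. We may assume $M\le C^{2-\varepsilon}$, since for large $C$ all assumptions remain true when $M$ is lowered to $\lfloor C^{2-\varepsilon}\rfloor$.

*Parameters.* Let $\eta=\varepsilon/8$, $\beta=2^{\eta-1}$ and $\ell=\lfloor\eta\log C\rfloor$. Let $m$ be the largest power of two with $32m\le M$, and let $L=m\ell=\Omega(\eta M\log C)$. Let $n$ be the largest integer with $2^{n+1}m2^\ell\le W^2$.

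Then $n\ge1$, $2^n\le C^2$ and $m2^n=\Omega(C^{2-\eta})$. It follows that $\beta^npS=O(mC^{3\eta-\varepsilon})=o(L)$. For $\delta$ small enough and $C$ large enough, we thus have

$$\frac{2S}{1-\beta}+2\beta^npS\le(1-2^{-\eta})\frac L2.\tag{3}$$

*The chase.* Take $p$ stages, $X=\{0,1\}^n$ and $J=\{0,1\}\times[m]$. Two words conflict if they differ, and $\mathrm{next}(x,(b,i))$ consists of the last $n$ bits of the string $xb$. We call $xb\in\{0,1\}^{n+1}$ a *cell*, so that a table holds $L$ bits in each cell. The pointer $x$ leads to its $b$-successor exactly if $A$ and $A'$ differ in the cell $xb$.

For a non-empty set $\mathcal Z$ of tables and a set $V$ of cells, let $\mathcal Z|_V$ be the set of restrictions to $V$. Define the *deficiency*

$$\mathrm{def}(\mathcal Z,V)=|V|\,L-\log\big|\mathcal Z|_V\big|\ \ge0.$$

It has three properties.

1. If $\mathcal Z$ is split into at most $2^S$ parts, some part has deficiency at most $\mathrm{def}(\mathcal Z,V)+S$ on $V$. Take the part with the most restrictions.
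2. If $V$ is the disjoint union of $V^0$ and $V^1$, then $\mathrm{def}(\mathcal Z,V^0)+\mathrm{def}(\mathcal Z,V^1)\le\mathrm{def}(\mathcal Z,V)$. This is because $\mathcal Z|_V\subseteq\mathcal Z|_{V^0}\times\mathcal Z|_{V^1}$.
3. If $\mathrm{def}(\mathcal Z,\{x0,x1\})<L$, then for each $b$ there are two tables in $\mathcal Z$ that differ in $xb$ and agree in the other of the two cells. This is the pigeonhole principle, as there are more than $2^L$ restrictions.

*The adversary.* We build the input and the transcript together. At the start of sweep $t$, the tables of the stages before $t$ are fixed and consistent, and exactly one pointer $x$ enters stage $t$. For each stage $j\ge t$, let $\mathcal Z_j$ be the set of tables that are consistent both for its writer and for its reader. Initially, it contains all tables.

For $d\ge0$, let $V_{t+d}$ be the set of cells that can still be reached in stage $t+d$. These are the last $n+1$ bits of the strings $xw$ with $w\in\{0,1\}^{d+1}$. In particular, $V_t=\{x0,x1\}$, and $V_{t+d}$ contains all cells if $d\ge n$. Define

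$$\Phi=\sum_{d=0}^{n}\beta^d\,\mathrm{def}(\mathcal Z_{t+d},V_{t+d}),$$

where terms for stages beyond $p$ are 0.

During sweep $t$, a step of a fixed stage sends the message that its table dictates. When a step of a stage $j\ge t$ is due to speak, we split $\mathcal Z_j$ according to the message it would send. We choose the message by property 1, applied to $V_j$. Each deficiency grows by at most $2S$ in the sweep, so $\Phi$ grows by at most $2S/(1-\beta)$.

We maintain $\Phi\le L/2$ at the end of every sweep. For the first sweep, this follows from (3). Suppose it holds at the end of sweep $t<p$. Then $\mathrm{def}(\mathcal Z_t,V_t)<L$. By property 3, for either value of $b$ we can fix consistent tables for stage $t$ such that $x$ leads to its $b$-successor only.

It remains to choose $b$. For $1\le d\le n$, the first bit of $w$ is among the last $n+1$ bits of $xw$. Hence $V_{t+d}$ is the disjoint union of the two sets that replace it for $b=0$ and for $b=1$. The weight of this stage changes from $\beta^d$ to $\beta^{d-1}$. By property 2 and averaging, there is a $b$ for which these stages contribute at most $\Phi/(2\beta)=2^{-\eta}\Phi$ to the new potential.

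The only other term belongs to stage $t+n+1$. Its set of cells has been the full set in all sweeps so far, so its deficiency is at most $2pS$. At the end of sweep $t+1$, (3) therefore gives

$$\Phi\le2^{-\eta}\frac L2+2\beta^npS+\frac{2S}{1-\beta}\le\frac L2.$$

*The contradiction.* After sweep $p$, only stage $p$ is open. Property 3 gives $Z,Z'\in\mathcal Z_p$ that differ in $x0$. With the tables $(Z,Z')$, the chase accepts and the demand is $C^2$. With the tables $(Z,Z)$, it rejects and the demand is at most $16\cdot2m\le M$. Both inputs produce the same transcript, so they receive the same answer. This answer would have to be both at least $C^2$ and less than $C^2$. ∎

These BDDs have many variables. If $C^{2-\varepsilon}$ is replaced by $C^{1-\varepsilon}$, the theorem already holds on BDDs with $O(p\log^2C)$ variables. To see this, choose $n$ with $W$ in place of $W^2$, so that all tokens can have the form $(u,0)$. A reader then needs a single letter, and so does the last step. A writer also needs a single letter, after $\log(2m)$ fixed steps with two letters each have chosen the slot. The rest of the proof is unchanged.

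### 3.4 Predictions from Randomised Sweeps

A predictor that may err can compare the cells above by hashing. We therefore replace inequality by set intersection. Let $X=[K]$ and $J=[m]$, and let two words conflict if they have a 1 in a common position. For each pointer $x$, a table now has $L=m\ell$ bit positions $(x,z)$, where $z\in[L]$.

The distribution $\nu$ on the two tables of a stage treats all positions independently. It picks the writer or the reader uniformly as the position's *owner*. The owner gets a uniform bit and the other gets 0. The distribution $\nu_{x,z}$ is the same, except that both get 1 at $(x,z)$. Let $O$ be the list of owners, and let $Y_x$ be the bits of both tables for the pointer $x$. The next lemma is the argument of [3] in the form we need.

**Lemma 8.** *Let $\Pi$ be the transcript of a private-coin protocol between the writer and the reader, and let $\Pi(\mu)$ be its law on tables drawn from $\mu$. For every $x$,*

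$$\frac1L\sum_zh^2\big(\Pi(\nu),\Pi(\nu_{x,z})\big)\le\frac{10}L\,I_\nu(Y_x;\Pi\mid O).$$

*Proof.* Fix $z$ and the owners of all positions other than $(x,z)$. The parties can then sample those positions privately. Let $\Pi_{ab}$ be the law of the transcript when their bits at $(x,z)$ are $a$ and $b$. Put $h_1=h(\Pi_{00},\Pi_{01})$ and $h_2=h(\Pi_{00},\Pi_{10})$.

Given the owner of $(x,z)$, the information between these two bits and $\Pi$ is at least $(h_1^2+h_2^2)/2$. Moreover, $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})\le h_1+h_2$. By the triangle inequality and Cauchy–Schwarz, each of $\Pi_{00},\Pi_{01},\Pi_{10}$ has squared distance at most $5(h_1^2+h_2^2)$ from $\Pi_{11}$.

By convexity, $h^2(\Pi(\nu),\Pi(\nu_{x,z}))$ is thus at most 10 times the information between the bits at $(x,z)$ and $\Pi$, given $O$. The positions are independent given $O$, so these informations sum to at most $I_\nu(Y_x;\Pi\mid O)$. ∎

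**Theorem 9.** *For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for $C^\varepsilon\le M\le C^{2-\varepsilon}$ and $N\ge C^5$. Every randomised sweeping $M$-predictor with memory $S\le\delta M\log C$ makes more than $C^{\varepsilon/13}$ sweeps.*

*Proof.* Let $\ell=\lfloor(\varepsilon/8)\log C\rfloor$. Let $m$ and $K$ be the largest powers of two with $16m\le M$ and $K\le C^{\varepsilon/2}$. Then $K$ divides $m$ and $Km2^\ell\le W^2$. Put $\mathrm{next}(x,i)=i\bmod K$, and choose $\delta$ such that $S\le L/320$. Suppose the number of sweeps is $p\le C^{\varepsilon/13}$, so that $p\le K^{1/6}$. Let $\kappa=\log K$, and take $k=\kappa p+1$ stages.

*The inputs.* Draw $z_1,\dots,z_k\in[L]$ independently and uniformly. Let $x_1$ be the start pointer, and let $x_{j+1}$ be the slot containing position $z_j$, modulo $K$. Thus $x_{j+1}$ is uniform and depends only on $z_j$. Stage $j$ is *planted* if its tables are drawn from $\nu_{x_j,z_j}$, and *blank* if they are drawn from $\nu$.

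Let $P_j$ be the joint law of $(z_1,\dots,z_k)$ and the transcript when exactly the first $j$ stages are planted. Under $P_k$ the demand is $C^2$, and under $P_{k-1}$ it is at most $16m\le M$. We can therefore fix the predictor's random bits so that $P_k$ and $P_{k-1}$ have total variation distance at least $1/3$. We show that this distance is $o(1)$.

*Changing a stage between sweeps.* A stage follows the *blank rule* if it produces each message by drawing tables from $\nu$, conditioned on being consistent with the transcript so far. The *planted rule* uses $\nu_{x_j,z_j}$ instead. If the condition has probability 0, a fixed message is sent.

Following one rule throughout is the same as drawing the tables once, whatever rules the other stages follow. Lemma 8 applies to such a stage, because either of its two parties can generate the messages of all other blocks with private coins.

Let $R$ be the process in which, during sweep $s$, exactly the first $\kappa s$ stages follow the planted rule. Fix $0\le t<p$. For $\kappa t\le j\le k$, let $Q_j$ be the joint law of $(z_1,\dots,z_k)$ and the first $t+1$ sweeps of the following process. The first $t$ sweeps are as in $R$, and exactly the first $j$ stages follow the planted rule in sweep $t+1$. For $j>\kappa t$, put $h_j=h(Q_j,Q_{j-1})$. We claim that

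$$h_j^2\le\tfrac12\big(p/K+h_{j-1}^2\big)\qquad\text{for }j\ge\kappa t+2.\tag{4}$$

*Proof of (4).* Here $Y_x$ and $O$ refer to stage $j$. Put $\alpha=2pS/K$. Suppose that stage $j$ is blank throughout, and fix the $z_i$ used by the other stages. The $Y_x$ are independent given $O$. Only the stage's own messages add information about them, and these have at most $2pS$ bits. Hence

$$\frac1K\sum_xI(Y_x;\text{transcript}\mid O)\le\alpha.\tag{5}$$

Let $Q^*$ be like $Q_j$, except that stage $j$ follows the planted rule in all $t+1$ sweeps. The processes $Q_j$ and $Q^*$ use the same rules in the last sweep, so it suffices to compare their first $t$ sweeps. There, the other stages use only $z_1,\dots,z_{\kappa t}$. The pair $(x_j,z_j)$ is uniform and independent of these, because $j-1>\kappa t$. Lemma 8 and (5) give

$$h^2(Q_j,Q^*)\le10\alpha/L.\tag{6}$$

Next, compare $Q^*$ with $Q_{j-1}$. Stage $j$ is planted throughout in the former and blank throughout in the latter. The other stages follow the same rules in both and do not use $z_j$. By Lemma 8,

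$$h^2(Q^*,Q_{j-1})\le\frac{10}L\,I_{Q_{j-1}}\big(Y_{x_j};\text{transcript}\mid O,z_1,\dots,z_{j-1}\big).$$

Expand this information by the chain rule. The first $t$ sweeps contribute at most $\alpha$, as above. In sweep $t+1$, only the two consecutive messages of stage $j$ contribute.

Let $\sigma$ be the transcript that precedes these messages. Let $\psi(x,\sigma)$ be the information between $Y_x$ and the two messages, given $O$, when the tables are drawn from $\nu$ conditioned on being consistent with $\sigma$. Then $0\le\psi\le2S$, and sweep $t+1$ contributes $\mathbb E_{Q_{j-1}}\psi(x_j,\sigma)$.

The function $\psi$ does not depend on the rules of the other stages. Under $Q_{j-2}$, no stage uses $z_{j-1}$, so $x_j$ is independent of the tables and the transcript. Hence (5) gives $\mathbb E_{Q_{j-2}}\psi\le\alpha$, and (2) gives $\mathbb E_{Q_{j-1}}\psi\le2\alpha+8Sh_{j-1}^2$. Therefore

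$$h^2(Q^*,Q_{j-1})\le\frac{10}L\big(3\alpha+8Sh_{j-1}^2\big).\tag{7}$$

By the triangle inequality, $h_j^2$ is at most twice the sum of (6) and (7). This equals $160\,(S/L)\,(p/K+h_{j-1}^2)$, which proves (4).

*Summing up.* Since $h_{\kappa t+1}\le1$, (4) implies $h_j^2\le p/K+2^{-(j-\kappa t-1)}$. For $j>\kappa(t+1)$, this is at most $2p/K$. Let $k'\in\{k-1,k\}$. Then $Q_{k'}$ and $Q_{\kappa(t+1)}$ have total variation distance at most $2k\sqrt{p/K}$.

Let $H_t$ be the process that follows $R$ for $t$ sweeps and afterwards uses the planted rule in exactly the first $k'$ stages. Then $H_0=P_{k'}$ and $H_p=R$. On the first $t+1$ sweeps, $H_t$ is $Q_{k'}$ and $H_{t+1}$ is $Q_{\kappa(t+1)}$. After that, they use the same rules. Hence both $P_k$ and $P_{k-1}$ are within total variation distance

$$2pk\sqrt{p/K}=O\big(K^{-1/12}\log K\big)$$

of $R$. For large $C$, this contradicts their distance being at least $1/3$. ∎

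## 4 Levelised Cuts in ZDD Union

A reduced ZDD [8] suppresses the nodes whose high arc ends in $\bot$. In the product for a union, a component that skips the current level is kept in the low child and is replaced by $\bot$ in the high child. To account for this, [11, Section 3.3] adds at most one arc to each input's cut. The resulting bound is at most $(C_{i:f}+1)(C_{i:g}+1)$.

This does not suffice. Arcs to a pair $(v,\bot)$ can remain pending long after the arcs of $g$ that caused them have left the cut of $g$.

**Proposition 10.** *Let $f$ and $g$ be ZDDs with $a=C_{1:f}$ and $b=C_{1:g}$. Every 1-level cut of their unreduced union has at most $2ab+a+b$ arcs. Conversely, for every $r\ge1$ there are reduced ZDDs whose maximum 1-level and 2-level cuts are at most $r+2$, and whose unreduced union has a 1-level cut with at least $2r^2$ arcs between internal nodes.*

*Proof.* Consider an arc that crosses a given 1-level cut and leaves a pair $(u,v)$. Suppose $u$ is on the level of this pair. Then the corresponding arc of $u$ crosses the same cut in $f$, which leaves at most $a$ choices for it. The component $v$ is either $\bot$ or the target of an arc of $g$ that crosses the cut just above the level of $u$. This leaves at most $b+1$ choices for $v$. Adding the symmetric case gives $a(b+1)+b(a+1)$.

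For the converse, take five consecutive groups of $r$ variables. A *chain* has one node on each level of a group, and both arcs of each node go to its successor.

The ZDD $f$ starts with a chain on group 1 that leads to $u_1$. The nodes $u_1,\dots,u_r$ lie on group 2. Node $u_i$ has high child $v_i$ and low child $u_{i+1}$, where $u_{r+1}=\bot$. The nodes $v_1,\dots,v_r$ form a chain on group 5 that leads to $\top$.

The ZDD $g$ starts with nodes $s_1,\dots,s_r$ on group 1. Node $s_j$ has high child $t_j$ and low child $s_{j+1}$, where $s_{r+1}$ begins a chain on group 2. That chain leads to the chain $t_1,\dots,t_r$ on group 3, which leads to $q_1$. The nodes $q_1,\dots,q_r$ lie on group 4. Node $q_j$ has high child $e$ and low child $q_{j+1}$, where $q_{r+1}=\bot$. The node $e$ lies on the first level of group 5, and both of its arcs go to $\top$.

Both diagrams have at most one node per level and no high arc to $\bot$. So they are reduced, and their 2-level cuts are 1-level cuts. By inspection, each of these has at most $r+2$ arcs.

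Setting only the $j$th variable of group 1 leads the product through $(u_i,t_j)$ for every $i$. The high arc of this pair ends in $(v_i,\bot)$. Setting only the $i$th variable of group 2 leads it through $(v_i,q_j)$ for every $j$. The high arc of this pair ends in $(\bot,e)$. All of these $2r^2$ arcs end in internal nodes and cross the cut between groups 4 and 5. ∎

For $r\ge8$ we have $2r^2>(r+3)^2$, so the ZDD bound as stated in [11] fails. This does not affect the bound (1) for BDDs.

## 5 Conclusion

The cuts of [11] take a few words to store and constant time to use. For conjunction, the worst-case cost of improving their prediction by one arc is much higher. On polynomial-size BDDs, and in the parameter ranges of Theorems 6, 7 and 9, a predictor must read a constant fraction of the inputs' size, whatever is stored with them. A sweeping predictor must use memory proportional to the demand it is asked to recognise, or else make polynomially many sweeps. Running Apply until its queue overflows is thus optimal up to a constant factor, both in the bits it reads and in memory among predictors with few sweeps. These are worst-case statements, and richer summaries may still help on particular benchmarks.

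### 5.1 Related and Future Work

The tightness example in [11] shows that the product of the cuts can be attained. It does not constrain predictors that know more than the cuts, and we know of no earlier lower bound for those. Arge [1] studied the I/O-complexity of carrying out BDD operations. Yoshinaka et al. [14] showed that Apply can be slow even when both its inputs and its output are small. The fine-grained time complexity of the related emptiness problem for intersections of automata is studied in [9].

Hiding each pointer in a two-party problem is an idea of Assadi, Chen, and Khanna [2]. In their work, as in that of Guruswami and Onak [5], the input is presented in an order that prevents one pass from following the pointers. Our input comes in topological order, and one pass suffices. The sweeps are forced only by a constant-factor shortage of memory.

Closest to this is the work of Langberg et al. [7], who prove a tight bound for multiplying a vector by a chain of matrices over $\mathbb F_2$ on a line of players. The product of two BDDs propagates tokens by union, so their hard problem is not directly available. Measuring progress by the sizes of projections is in the spirit of Raz and McKenzie [10]. The potential in Theorem 7 and the recurrence (4) are what let us control the work done ahead of the pointer.

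We have not determined the optimal number of sweeps below the memory threshold, and we have not optimised the exponents in $C^5$ and $C^{\varepsilon/13}$. Theorems 7 and 9 also do not cover predictors that combine sweeps with large stored summaries or with random access across levels.

### 5.2 Consequences Beyond Decision Diagrams

A chase is a layered DAG with $O(C^2)$ vertices per layer. In our hard instances, at most $M$ vertices per layer are reachable from the source. The proofs of Theorems 7 and 9 therefore give the same bounds for deciding reachability in such a DAG by sweeps over its layers. Time-forward processing solves this problem by carrying the reachable vertices of one layer. In the ranges of these theorems, no sweeping algorithm can save more than a constant factor of that memory without making many sweeps.
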